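# Long-range frustration and ground-state families of minimal vertex covers on Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal vertex cover (MVC) of a graph is a smallest set of vertices that meets every edge. We study the set of all MVCs of the Erdős–Rényi graph $G(N,c/N)$, for any fixed $c>0$. Given $\varepsilon>0$, call a set of MVCs a family if a bounded number of rounds of local swaps brings each member within $\varepsilon N$ of each other member. We prove that the MVCs lying almost inside a vertex set without long-range frustration (LRF) form one family. It follows that the number of families needed to hold all MVCs is bounded in probability, and that a single family holds a fraction $1-o(1)$ of them. These two properties were proposed by Krzakala and Martin for disordered systems with discrete energies. For $c>{\rm e}$ we also show that LRF occurs with probability bounded away from zero, and that almost every frustrated pair contains a vertex covered in only a vanishing fraction of the MVCs.

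## I. Introduction

An optimization problem with integer costs on a sparse random graph usually has exponentially many optimal solutions. Much of this degeneracy comes from local rearrangements that cost nothing. The interesting question is what remains once they are discounted: one valley of ground states, several, or a number that grows with the graph.

We consider this question for vertex covers of the Erdős–Rényi (ER) graph $G=G(N,c/N)$. A vertex cover contains an end of every edge, and a minimal vertex cover (MVC) is one of the smallest cardinality. The complements of the MVCs are the maximum independent sets.

Most mathematical results concern the size of an MVC. Its density converges for every $c$ [1]. For $c\le{\rm e}$ it is found by leaf removal [2] and agrees with the replica symmetric prediction, while for $c>{\rm e}$ replica symmetry is expected to break [3]. On random regular graphs the one-step replica symmetry breaking value was proved for large degrees in [4], and recently for all degrees at least 20 [5]. The Mézard–Parisi formula and ansatz have also been established for several diluted spin glasses, the ansatz after a perturbation [6]. To our knowledge, none of these results describes how the exact minimizers on an ER graph with $c>{\rm e}$ are organized.

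Statistical physics offers two pictures. The first is the long-range frustration (LRF) of Zhou [7]: distant vertices, each covered in some MVC, may be impossible to cover together. Li, Zhao and Zhao [8] developed it into a percolation theory, with threshold $c={\rm e}$ on ER graphs. They argued that LRF is the mechanism behind the complex energy landscape of the problem.

The second picture is due to Krzakala and Martin [9]. They assumed that the ground states of a discrete disordered system form finitely many families at any fixed resolution, each generated by finite droplets. They then argued that entropy fluctuations let one family dominate. For MVCs, Barthel and Hartmann [10] found numerically that the number of clusters under local swaps grows slowly with $N$ when $c>{\rm e}$.

This paper connects the two pictures rigorously on ER graphs. The results are in four parts, and the first three hold for every fixed $c>0$.

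1. Where there is no LRF there is only one family. The MVCs lying almost inside an unfrustrated vertex set are joined by boundedly many rounds of swaps, up to $\varepsilon N$ vertices (Theorem 1).
2. For each $\varepsilon$, the number of families needed to hold all MVCs is bounded in probability (Theorem 2).
3. One family holds a fraction $1-o(1)$ of all MVCs (Theorem 3).
4. For $c>{\rm e}$, LRF is present with probability bounded away from zero, but it involves vertices that are almost never covered (Theorem 4).

The proofs use no ansatz and no formula for the energy. Several tools are adapted from earlier work. Fixing a few vertices to remove long-range dependence is the idea of the pinning lemmas [11], and our version rests on Han's entropy argument [12]. Descriptions of a cluster by frozen vertices and matched pairs appear in [4, 13]. Inserting edges and counting branch points goes back to Burton and Keane [14]. We also use weak regularity [15] and a form of stochastic stability [16]. The main new step is Proposition 4, which rules out long chains of forced states.

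Section II gives the definitions. Section III constructs and analyses a large set without frustration. Section IV states and proves the theorems, and Section V discusses what remains open.

## II. Model

Fix $c>0$. Let $V$ be the vertex set of $G$, let $\mathcal C$ be the set of its MVCs, and let $\tau$ be their common size. A set or tuple of vertices is *coverable* if it lies in some MVC. A vertex is *unfrozen* if it lies in some MVCs but not in all.

Two coverable vertices form a *frustrated pair* if they are not coverable together. Both are then unfrozen, and covering one freezes the other. For a nonempty $U\subseteq V$, put
$$f_k(U)=\Pr(k\text{ independent uniform vertices of }U\text{ are not coverable}).$$
This is nondecreasing in $k$. A small value for large $k$ means that $U$ carries no LRF.

We compare $C,C'\in\mathcal C$ by a parallel version of the ballistic search of [10]. Start from $C_0=C$. To obtain $C_{i+1}$, take every $u\in C_i\setminus C'$ with exactly one neighbour outside $C_i$, and swap $u$ for that neighbour. The removed vertices lie outside $C'$, so they are pairwise nonadjacent. Hence the swaps can be made one at a time through MVCs. Put
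$$d_L(C,C')=|C_L\setminus C'|.$$
An *$(L,\varepsilon)$-family* is a set of MVCs with $d_L(C,C')\le\varepsilon N$ for every ordered pair of its members.

On general graphs, absence of frustration does not force a single family. Take about $\sqrt N$ disjoint even cycles of equal length. Then $f_k(V)\to0$ for every $k$, yet no MVC admits a swap.

We write "whp" for "with probability tending to one". A random quantity is $o(N^k)$ if its ratio to $N^k$ tends to zero in probability. The following standard facts hold whp (Appendix A).

* **(G1)** $G$ has at least $\gamma N$ isolated edges, where $\gamma=\gamma(c)>0$. In particular $\tau\ge\gamma N$.
* **(G2)** For fixed $\ell$, all but $o(N)$ balls of radius $\ell$ are trees. For each $\varepsilon>0$ there is $\delta>0$ such that any set of at most $\delta N$ vertices has at most $\varepsilon N$ vertices within distance $\ell$.
* **(G3)** For each $\eta>0$ there is $\rho>0$ such that any set of $m\le\rho N$ vertices spans at most $(1+\eta)m$ edges.

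## III. Theory

### A. Fixing vertices until frustration disappears

Fix $r\ge0$ and a sequence $T=T_N\to\infty$ with $T=o(N)$. Independently of $G$, choose a uniform tuple $\mathbf p\in V^r$ and an integer $t\in[1,T]$ with probability proportional to $1/(t+1)$.

Call a tuple $\mathbf y$ *admissible* if $(\mathbf p,\mathbf y)$ is coverable, and let $Z_t$ be the admissible fraction of $V^t$. If $Z_t=0$, stop. Otherwise choose an admissible $\mathbf y\in V^t$ uniformly, let $S$ be the set of entries of $(\mathbf p,\mathbf y)$, and put
$$\mathcal F=\{C\in\mathcal C:S\subseteq C\},\qquad W=\bigcup_{C\in\mathcal F}C .$$

Throughout Section III, outcomes in which the construction stops are given weight zero. Thus "whp" means that the remaining exceptional outcomes have probability $o(1)$. The word "member" refers to $\mathcal F$, and "unfrozen" is understood relative to $\mathcal F$. For $\mathcal B\subseteq\mathcal F$ and a vertex or tuple $w$, let $\mathcal B^w$ consist of the members of $\mathcal B$ that contain $w$.

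**Lemma 1.** *For each fixed $k$, only $o(N^k)$ tuples $w\in W^k$ have $\mathcal F^w=\emptyset$. Moreover $|W|/N=Z_t^{1/t}+o(1)$.*

*Proof.* Fix any graph with $\tau\ge\gamma N/2$ and a coverable $\mathbf p$. Put $\lambda_t=Z_t^{1/t}\in[\gamma/2,1]$ and $\omega=|W|/N$. Let $\mathbb E_t$ average over $\mathbf y$ for given $t$, so that $\mathbb E_t\omega=Z_{t+1}/Z_t$.

A uniform admissible $(t+1)$-tuple is exchangeable, so its Shannon entropies satisfy
$$H(y_{t+1}\mid y_1,\dots,y_t)\le \tfrac1t H(y_1,\dots,y_t)\le\log(N\lambda_t).$$
The left side equals $\log N+\mathbb E_t[\omega\log\omega]/\mathbb E_t\omega$. Since $x\log x$ has second derivative at least one on $(0,1]$, we get
$$\tfrac12{\rm Var}_t(\omega)\le\Delta_t:=\log\lambda_t-\log\frac{Z_{t+1}}{Z_t}=(t+1)\log\frac{\lambda_t}{\lambda_{t+1}} .$$

Hence $\sum_t\Delta_t/(t+1)\le\log(2/\gamma)$. For our random $t$ this gives $\Delta_{t+i}\to0$ in mean for each fixed $i$. Therefore $\omega=\lambda_t+o(1)$ and $Z_{t+k}/Z_t=\lambda_t^k+o(1)$. The $\mathbb E_t$-mean number of tuples in the first assertion is $N^k(\mathbb E_t\omega^k-Z_{t+k}/Z_t)$, which is $o(N^k)$. ∎

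### B. Removing a vertex and adding edges

Call an edge *tight* if no member contains both its ends. Every member then contains exactly one end. A *pair* is a tight edge with both ends in $W$ that meets no other tight edge, and its ends are called *paired*.

A vertex $z\in W$ is *good* if $z\notin S$ and some member contains $z$ together with all its neighbours along non-tight edges.

**Lemma 2.** *All but $o(N)$ vertices of $W$ are good. A good vertex is either paired or incident to at least two tight edges.*

*Proof.* Fix $z$ and consider outcomes with $z\in W\setminus S$. The MVCs of $G-z$ are then the sets $C\setminus\{z\}$ with $z\in C\in\mathcal C$. So $\mathbf y$ is admissible in $G-z$, and every tuple admissible in $G-z$ is admissible in $G$.

Each such outcome is therefore at least as likely in a second experiment: run the construction on $G-z$, obtaining $\mathcal F^-$ and $W^-$, and only then choose the neighbours of $z$. The non-tight neighbours of $z$ are its neighbours in $W^-$. In the second experiment their number is bounded in probability, and given that number they form a uniform subset of $W^-$. By Lemma 1 for $G-z$, whp they lie in one member of $\mathcal F^-$. As $|S|=o(N)$, the first assertion follows.

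Now let $C$ witness that $z$ is good. If $z$ had no tight edge, $C\setminus\{z\}$ would be a smaller cover. If $zv$ is its only tight edge, swapping $z$ for $v$ gives a member containing $v$ and all neighbours of $v$ other than $z$. So $zv$ is a pair. ∎

For a given radius $\ell$, say that a tuple $w$ *spares* a vertex $v$ if $\mathcal F^w\neq\emptyset$ and every vertex of $W$ within distance $\ell$ of $v$ lies in a member of $\mathcal F^w$.

**Lemma 3.** *(a) Add to $G$ a set of $m$ edges that are all covered by one member, and keep $\mathbf p,t,\mathbf y$. The new outcome has at least $(c/N)^m$ times the probability of the old one. Its members are the old members that cover the new edges. In particular, tight edges stay tight.*

*(b) For fixed $k$ and $\ell$, the tuple $w$ spares $v$ for all but $o(N^{k+1})$ choices of $(w,v)\in W^k\times V$.*

*Proof.* (a) The size $\tau$ is unchanged, so the new MVCs are old MVCs. The tuple $\mathbf y$ stays admissible, and the number of admissible tuples does not grow. The probability of the graph is multiplied by $(c/(N-c))^m$.

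(b) By Lemma 1 with $k+1$ in place of $k$, for almost all $w$ only $o(N)$ vertices of $W$ lie in no member of $\mathcal F^w$. Now apply (G2). ∎

### C. Chains of state fixing are short

A *chain of length $L$* is a path $u_1v_1u_2v_2\cdots u_Lv_L$ in $W$ in which each edge $u_iv_i$ is tight. Covering $u_1$ fixes the states of the whole chain. Let $Y_L$ be the set of first vertices of chains of length $L$.

If $w$ spares $v$ and every added edge has an end in $w$, then all chains within distance $\ell$ of $v$ survive the addition.

**Proposition 4.** *For each $\theta>0$ there is $L_0$, depending only on $c$ and $\theta$, such that whp $|Y_{L_0}|\le2\theta N$.*

The idea is that long chains would produce a very small vertex set which chains cannot leave, and in which they branch at a fixed rate. This contradicts (G3).

*Proof.* We may assume $\theta\le\gamma$. The integer $L_0$ is chosen at the end, and sparing refers to radius $2L_0+3$. Put
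$$Y=Y_{L_0},\qquad g=\min\{1,(|Y|/\theta N-1)_+\}.$$
Suppose that $\mathbb Eg$ stays bounded away from zero along a subsequence.

*Depth.* Draw $w_1,w_2,\dots$ independently and uniformly from $W$. For $\mathcal B\subseteq\mathcal F$ let
$$D(\mathcal B)=\sum_{k\ge1}\Pr\big(\mathcal B^{(w_1,\dots,w_k)}\ne\emptyset\big).$$
This is the expected number of draws that $\mathcal B$ survives. Waiting for the first draw in a nonempty set $A\subseteq W$ shows that
$$D(\mathcal B)\le N/|A|+\max_{u\in A}D(\mathcal B^u).\tag{1}$$
Put $J=2/\theta$. For $s\ge0$, inequality (1) gives
$$D(\mathcal B)>s+J\ \Longrightarrow\ \#\{u\in W:D(\mathcal B^u)\le s\}<\theta N/2.\tag{2}$$
Adding edges as in Lemma 3 can only shrink $W$. So the depth of a fixed set of surviving members can only increase.

*Small closed sets.* Fix a linear order on the subsets of $V$. For $v\in W$, let $\mathcal B_v$ consist of the members that precede every member containing $v$. These are initial segments of $\mathcal F$, so they are nested. If $vu$ is an edge and $uv'$ is tight, every member containing $v'$ contains $v$. Hence, for $v,v'\in W$,
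$$vu\text{ an edge and }uv'\text{ tight}\ \Longrightarrow\ \mathcal B_v\subseteq\mathcal B_{v'}.\tag{3}$$

Let $h(v)$ be the greatest length of a chain that avoids $v$ and starts at a neighbour of $v$, or zero if there is none. Fix $1\le L<L_0$, and for $j\ge1$ put
$$X_j=\{v\in W:\ h(v)\ge L,\ D(\mathcal B_v)>jJ\}.$$
Among the $\mathcal B_v$ with $v\in X_j$, the smallest has no member meeting $X_j$. So (1) gives
$$|X_j|\le N/(jJ).\tag{4}$$
Pass to a further subsequence along which, for all $j$ and $L$, the limits
$$x_j=\lim\frac{\mathbb E[g|X_j|]}{N\,\mathbb Eg},\qquad \pi_L=\lim\frac{\mathbb E[g\,\#\{v\in W:h(v)=L\}]}{N\,\mathbb Eg}$$
exist. Note that $\sum_L\pi_L\le1$.

*Step 1: little branching.* Write $X=X_j$. Let $X'$ be the set of tight neighbours of $X$, and put $H=X\cup X'$. The first member of $\mathcal F$ avoids $X$ and contains $X'$, so the two sets are disjoint. For $v\in X$ let $n(v)$ count the non-tight edges from $v$ to $X'$, and put
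$$\sigma(v)=n(v)-\mathbf 1\{v\text{ is paired}\}.$$

If $h(v)>L$, then $\sigma(v)\ge0$. Indeed, take a chain $u_1v_1\cdots$ of length $L+1$ that avoids $v$ and starts next to it. By (3), $v_1\in X$, so $u_1\in X'$. If $v$ is paired, the edge $vu_1$ cannot be tight.

By Lemma 2 and (G2), all but $o(N)$ balls of radius $2L_0+3$ are trees in which every vertex of $W$ is good. Call the centres of these balls typical.

The tight component of a vertex of $H$ consists of unfrozen vertices. If that vertex is typical and unpaired, the component has minimum degree at least two throughout the ball. So the tight neighbours of a typical unpaired $u\in X'$ have $h\ge L$, and they lie in $X$ by (3).

Thus a typical vertex of $H$ has one tight edge inside $H$ if it is paired, and at least two otherwise. Writing $e(H)$ for the number of edges spanned by $H$, we get
$$e(H)-|H|\ge\sum_{v\in X}\sigma(v)-o(N).$$

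Fix $\eta<1/3$ and let $j\ge j_0(c,\eta)$ be large. By (4) and (G3), at most $2|X|$ vertices outside $X$ have two neighbours in $X$. So $|H|\le4|X|+o(N)$. Applying (G3) to $H$ gives
$$\sum_{v\in X_j}\sigma(v)_+\le4\eta|X_j|+\#\{v\in W:h(v)=L\}+o(N).\tag{5}$$

*Step 2: forced branching.* Suppose $g>0$, so that $|Y|>\theta N$. Take $v\in X_{j+1}$ with $h(v)>L$. By (2), at least $\theta N/2$ vertices $u\in Y$ satisfy $D(\mathcal B_v^u)>jJ$. Choose one and add the edge $vu$.

After discarding $o(N^2)$ choices of $(v,u)$, we may assume that their distance exceeds $4L_0$, that some member contains both, and that each spares the other. By Lemma 3(b), we may also assume that $g$ decreases by at most $o(1)$.

The members containing $v$ are unaffected by the new edge, so the new $\mathcal B_v$ is the old $\mathcal B_v^u$. In the new graph, therefore, $v\in X_j$. The chain starting at $u$ survives, so $u\in X'$ by (3), and the edge $vu$ is not tight. If $v$ is paired, its old chain supplies a second non-tight edge to $X'$. In either case $\sigma(v)\ge1$.

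Given the new graph and $v$, there are at most $n(v)\le2\sigma(v)$ possibilities for $u$. Lemma 3(a) now gives
$$2\,\mathbb E\Big[g\sum_{v\in X_j}\sigma(v)_+\Big]\ge\frac{c\theta}{2}\,\mathbb E\big[g\,\#\{v\in X_{j+1}:h(v)>L\}\big]-o(N).$$
Combining this with (5), for $j\ge j_0$ we obtain
$$x_{j+1}\le\frac{16\eta}{c\theta}\,x_j+A_0\pi_L,\qquad A_0=1+\frac4{c\theta}.\tag{6}$$

*Step 3: a lower bound.* We show that there is $\kappa=\kappa(c,\theta)\in(0,1)$ such that
$$x_j\ge\kappa^j\tag{7}$$
for all $j$ above a bound depending only on $c$ and $\theta$. Suppose again that $g>0$. Fix an integer $m>18J$ and put $k=mj$.

For $w\in W^k$, let $\mathcal A_w$ consist of the members that precede all of $\mathcal F^w$. Take two independent uniform tuples $w,w'\in W^k$. By Lemma 1, each lies in some member with probability $1-o(1)$. By (G1), each member omits at least $\gamma N/2$ vertices of $W$. So the first members of $\mathcal F^w$ and $\mathcal F^{w'}$ coincide with probability at most $(1-\gamma/2)^k$.

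By symmetry, $\mathcal A_w^{w'}\ne\emptyset$ with probability at least $1/3$ when $j$ is large. For at least one sixth of the tuples $w$, the conditional probability is then at least $1/6$, and so
$$D(\mathcal A_w)\ge k/6>(2j+1)J.$$

Given such a $w$, choose successively ends $b_1,\dots,b_j$ of distinct isolated edges $a_ib_i$ avoiding $S$, and then a vertex $u\in Y$. We require that $u$ and its neighbours have degree at most $M$, where $M=M(c,\theta)$ is so large that this excludes at most $\theta N/4$ vertices. By (2), each choice can be made in at least $\theta N/4$ ways so that the lower bound on the depth drops by only $J$. At the end,
$$D\big(\mathcal A_w^{(b_1,\dots,b_j,u)}\big)>jJ.$$

Let $v$ be the second vertex of a chain of length $L_0$ from $u$. Add the edges $ua_1,\ b_1a_2,\dots,b_{j-1}a_j$, and join $b_i$ to the $i$-th block of $m$ entries of $w$. Each of these $j+k$ edges has an end in the tuple $(a_1,\dots,a_j,w)$. After discarding $o(N^{j+k+1})$ choices, all the named vertices are distinct, this tuple spares $u$, and $g$ decreases by at most $o(1)$.

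In the new graph, a member containing $v$ omits $u$. It therefore contains $a_1$, omits $b_1$, contains $a_2$, and so on. Hence it contains all of $w$. On the other hand, every member of $\mathcal A_w^{(b_1,\dots,b_j,u)}$ covers the new edges. So this set is contained in the new $\mathcal B_v$, and $v\in X_j$.

The new graph and $v$ arise from at most $(M+1)^2((m+1)!)^j$ choices. Since $|W|\ge\gamma N$, Lemma 3(a) gives
$$x_j\ge\frac{\gamma^k(\theta/4)^{j+1}c^{\,j+k}}{6(M+1)^2((m+1)!)^j},$$
which proves (7).

*Conclusion.* Choose $\eta$ with $16\eta/(c\theta)\le\kappa/2$. Iterating (6) and using (7), for large $j$ we have
$$\kappa^j\le x_j\le(\kappa/2)^{j-j_0}+2A_0\pi_L .$$
Fix $j$, depending only on $c$ and $\theta$, so that the first term on the right is at most $\kappa^j/2$. Then $\pi_L\ge\kappa^j/(4A_0)$ for all $1\le L<L_0$. This contradicts $\sum_L\pi_L\le1$ once $L_0>1+4A_0\kappa^{-j}$. So $\mathbb Eg\to0$, as required. ∎

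### D. From short chains to a family

**Proposition 5.** *For each $\varepsilon>0$ there are $L$ and $\delta>0$, depending only on $c$ and $\varepsilon$, such that whp the MVCs of $G$ with at most $2\delta N$ vertices outside $W$ form an $(L,\varepsilon)$-family.*

These MVCs need not contain $S$.

*Proof.* Choose $L$ by Proposition 4 so that whp $|Y_L|\le\varepsilon N/2$.

Let $P$ be the set of paired vertices, and let $Q$ be the set of vertices with a neighbour outside $W$. By Lemma 2 and (G2), for any fixed $\ell$, all but $o(N)$ unpaired unfrozen vertices lie in $Y_\ell$. By Proposition 4 there are thus only $o(N)$ of them. A good vertex that lies in every member has a tight edge, and so belongs to $Q$. Hence $V\setminus W$, $Q$ and $P$ partition all but $o(N)$ vertices, and
$$\tau=|Q|+|P|/2+o(N).$$

Let $C\in\mathcal C$ satisfy $|C\setminus W|\le2\delta N$. Every vertex of $Q\setminus C$ has a neighbour in $C\setminus W$. Since $C$ meets every pair, the formula for $\tau$ shows that at most $|Q\setminus C|+o(N)$ pairs lie entirely in $C$.

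So for any two such covers $C,C'$ there is an exceptional set with the following property. Each vertex of $C\triangle C'$ outside it belongs to a pair with one end in $C\setminus C'$ and the other in $C'\setminus C$. By (G2), the density of this set tends to zero with $\delta$, uniformly in $C,C'$. Choose $\delta$ so that all but $\varepsilon N/2$ balls of radius $2L+2$ are trees avoiding it.

Let $u\in C_L\setminus C'$ be the centre of such a ball, and let $v$ be its partner. The vertex $u$ was not swapped in round $L$, and $C_{L-1}$ is an MVC. So $u$ has at least two neighbours outside $C_{L-1}$. Let $v'\ne v$ be one of them. Then $v'\in C'\setminus C$, and its partner $u'$ lies in $C_{L-1}\setminus C'$.

Repeating this argument gives a non-backtracking walk $v\,u\,v'u'\cdots$ inside the ball, and hence a chain of length $L$. Thus $v\in Y_L$, and $d_L(C,C')\le|Y_L|+\varepsilon N/2\le\varepsilon N$. ∎

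## IV. Result

In Theorems 1–3, $G=G(N,c/N)$, and $c>0$ and $\varepsilon>0$ are arbitrary and fixed. The constants $L=L(c,\varepsilon)$ and $\delta=\delta(c,\varepsilon)$ are those of Proposition 5, with $\delta\le\gamma/2$.

### A. Sets without frustration

**Theorem 1.** *For each $\xi>0$ there is $k$ such that, for all large $N$, the following holds with probability at least $1-\xi$. For every nonempty $U\subseteq V$ with $f_k(U)\le1/k$, the MVCs with at most $\delta N$ vertices outside $U$ form an $(L,\varepsilon)$-family.*

*Proof.* Suppose that no $k$ works. Then along a subsequence there are $k_N\to\infty$ and events of probability at least $\xi/2$ on which (G1) holds and there are a set $U_0$ and MVCs $C,C'$ with
$$f_{k_N}(U_0)\le1/k_N,\qquad |C\setminus U_0|,\ |C'\setminus U_0|\le\delta N,\qquad d_L(C,C')>\varepsilon N.$$
Condition on these events.

Call a random set $U\supseteq U_0$ *free* if $f_k(U)\to0$ in probability for every fixed $k$. The set $U_0$ is free, and $|U_0|\ge\gamma N/2$. We show that every free set has a free superset that is whp larger by $\delta N/2$. Repeating this more than $2/\delta$ times gives a contradiction.

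Let $U$ be free. Choose $T\to\infty$ so slowly that $T=o(N)$ and $f_{2T}(U)\to0$ in probability. For fixed $r$, run the construction of Section III with $\mathbf p$ uniform in $U^r$. The resulting law of $(G,\mathbf p,t,\mathbf y)$ has density at most $(2/\xi)(2/\gamma)^r$ with respect to the law used there. So Lemma 1 and Proposition 5 still apply.

Whp $Z_t\ge\frac12(|U|/N)^t$, so the construction does not stop. Since $t\to\infty$ in probability, Lemma 1 gives $|W|\ge|U|-o(N)$. By Proposition 5, whp one of $C,C'$ has more than $2\delta N$ vertices outside $W$. Hence $|U\setminus W|>\delta N$, and whp
$$|U\cup W|\ge|U|+\delta N/2.\tag{8}$$

It remains to control the frustration of $U\cup W$. For $w\in V^k$, let $q(w)$ be the probability that $w$ together with a uniform tuple from $U^k$ is not coverable. Given $G$ and $U$, the tuple $(\mathbf p,w)$ is coverable with probability at most $(1-q(w))^{\lfloor r/k\rfloor}$. By Lemma 1, it is coverable for almost all $w\in W^k$. Therefore
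$$\mathbb E\,N^{-k}\sum_{w\in W^k}q(w)\le\max_{0\le q\le1}q(1-q)^{\lfloor r/k\rfloor}+o(1)\le \frac kr+o(1).$$

The uniform law on $U\cup W$ is at most the sum of the uniform laws on $U$ and on $W$, and $|W|\ge\gamma N$. It follows that
$$\mathbb Ef_k(U\cup W)\le(2/\gamma)^k\,k/r+o(1).$$
Let $r\to\infty$ slowly with $N$. Then $U\cup W$ is free and still satisfies (8) whp. ∎

### B. The number of families

**Theorem 2.** *For each $\xi>0$ there is $K$ such that, for all large $N$, with probability at least $1-\xi$, the set of all MVCs can be partitioned into at most $K$ $(L,\varepsilon)$-families.*

*Proof.* Take $k$ from Theorem 1 with $\xi/2$ in place of $\xi$, and let $\mathcal H\subseteq V^k$ be the set of tuples that are not coverable.

We use weak regularity [15]. For $\eta>0$ there is a partition of $V$ into $m\le2^{1/\eta^2}$ parts $V_i$ such that, for every $A\subseteq V$,
$$\Big|\,|\mathcal H\cap A^k|-\sum_{i_1,\dots,i_k}p_{i_1\dots i_k}\prod_{j=1}^k|A\cap V_{i_j}|\,\Big|\le\eta N^k.\tag{9}$$
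Here $p_{i_1\dots i_k}$ is the density of $\mathcal H$ in $V_{i_1}\times\dots\times V_{i_k}$. Indeed, refining a partition by a set that violates (9) raises the weighted mean square of these densities by more than $\eta^2$.

For $C\in\mathcal C$, let $U(C)$ be the union of the parts in which $C$ has density at least $\delta$. Then $|C\setminus U(C)|\le\delta N$, and $|U(C)|\ge\gamma N/2$ by (G1). Since $\mathcal H\cap C^k=\emptyset$, two applications of (9) give
$$|\mathcal H\cap U(C)^k|\le(\delta^{-k}+1)\eta N^k.$$
For small $\eta$ this implies $f_k(U(C))\le1/k$. By Theorem 1, the MVCs with a given value of $U(C)$ form a family, and there are at most $2^m$ values. ∎

### C. The dominant family

Let $s_v$ indicate that $v$ is covered, and let $\langle\cdot\rangle$ denote the uniform average over $\mathcal C$. Put $U_\eta=\{v:\langle s_v\rangle\ge\eta\}$. For $\eta\le\gamma/2$, whp $|U_\eta|\ge\gamma N/2$.

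**Lemma 6.** *For fixed $k$ and $0<\eta\le\gamma/2$, we have $f_k(U_\eta)\to0$ in probability.*

*Proof.* Let $v_1,v_2,\dots$ be independent uniform vertices. Pass to any subsequence along which the array of the $\langle\prod_{i\in A}s_{v_i}\rangle$, indexed by finite sets $A$, converges in law to an array $(p_A)$.

Fix $k$ and $m$. On $2m+2$ random isolated vertices build the tree with edges $ab$, $a_ib_i$ and $ba_i$ for $1\le i\le m$. Join $a$ to $v_1,\dots,v_k$. By Appendix A, this changes the law of the graph by $o(1)$ in total variation.

A new MVC is an old one together with one end of $ab$ and one end of each $a_ib_i$. There is exactly one extension containing $a$. There are $2^m$ extensions containing $b$ if $v_1,\dots,v_k$ are covered, and none otherwise. So the old MVCs are reweighted by $1+2^ms_{v_1}\cdots s_{v_k}$. Looking at the marginal of $v_{k+1}$, we find that for every $m$,
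$$\frac{p_{\{k+1\}}+2^mp_{\{1,\dots,k+1\}}}{1+2^mp_{\{1,\dots,k\}}}\quad\text{has the same law as}\quad p_{\{1\}}.$$

Consider the event that $p_{\{1,\dots,k\}}>0$ and $p_{\{k+1\}}>0$ but $p_{\{1,\dots,k+1\}}=0$. On it, the ratio is positive and tends to zero as $m\to\infty$. So its probability is at most $\Pr(0<p_{\{1\}}\le\zeta)$ for every $\zeta>0$, and hence is zero.

By induction, almost surely $p_{\{1,\dots,k\}}>0$ whenever $p_{\{1\}},\dots,p_{\{k\}}\ge\eta$. The complementary event is closed, so the lemma follows from weak convergence. ∎

**Theorem 3.** *The fraction of all MVCs contained in the largest $(L,\varepsilon)$-family tends to one in probability.*

*Proof.* Given $\xi\in(0,1)$, take $k$ from Theorem 1 and put $\eta=\xi\delta$. By Lemma 6, whp $f_k(U_\eta)\le1/k$. Since $\langle|C\setminus U_\eta|\rangle\le\eta N$, a fraction at least $1-\xi$ of the MVCs have at most $\delta N$ vertices outside $U_\eta$. They form a family with probability at least $1-\xi-o(1)$. As $L$ does not depend on $\xi$, the theorem follows. ∎

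### D. Percolation of long-range frustration

**Theorem 4.** *Let $c>{\rm e}$. There is $\zeta>0$ such that, for all large $N$, with probability at least $\zeta$ the graph has at least $\zeta N^2$ frustrated pairs. For each fixed $\eta>0$, all but $o(N^2)$ frustrated pairs contain a vertex with $\langle s_v\rangle<\eta$.*

On the event in the first assertion, a positive fraction of the vertices are type-I unfrozen in the sense of [7, 8]: covering any one of them freezes linearly many others.

*Proof.* The second assertion is Lemma 6 with $k=2$. For the first, suppose that along a subsequence there are only $o(N^2)$ frustrated pairs.

*Additivity.* Let $G_A$ be $G$ without the edges meeting $A$. The extra cost of covering $A$ is $\Lambda_G(A)=|A|+\tau(G_A)-\tau(G)$. For disjoint $A$ and $B$,
$$\Lambda_G(A\cup B)=\Lambda_G(A)+\Lambda_{G_A}(B).\tag{10}$$
For a random set $A$ of fixed size, the laws of $G_A$ and $G$ differ by $o(1)$ in total variation (Appendix A).

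If $A\cup\{u,v\}$ is minimal among non-coverable sets, then $u,v$ is a frustrated pair in $G_A$. So among any fixed number of random vertices, whp the coverable ones are coverable together. This has two consequences.

First, the first assertion of Lemma 1 holds with $S=\emptyset$ and $\mathcal F=\mathcal C$, both for $G$ and for $G-z$. The proofs of Lemmas 2 and 3 and of Proposition 4 then apply with no vertices fixed.

Second, for a random $A$ of fixed size, whp $\Lambda_G(A)\le\sum_{v\in A}\Lambda_G(\{v\})$. Let $R_0$ be the fraction of non-coverable vertices. By (10), both sides have mean $|A|\,\mathbb ER_0+o(1)$. They are bounded integers, so whp they are equal.

*The local law.* Explore $G$ to depth $\ell$ from a random root. Let $G^-$ be obtained by deleting the edges at vertices of depth less than $\ell$. The vertices of depth $\ell$ are uniformly placed in $G^-$, so whp $\Lambda_{G^-}$ is additive on them. They are non-coverable in $G^-$ asymptotically independently, each with probability $R_0(G^-)$. Additivity with one more random vertex shows that $R_0(G)=R_0(G^-)+o(1)$.

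Delete from the explored tree the vertices of depth $\ell$ that are coverable in $G^-$. By additivity, at depths below $\ell$ the MVCs of $G$ have the same restrictions as those of this pruned tree. On a tree, call a vertex *marked* if it is non-coverable in its own subtree. A vertex is marked exactly when none of its children is.

Taking $\ell=1$, we get $\mathbb E[\psi(R_0)(R_0-{\rm e}^{-cR_0})]\to0$ for every continuous $\psi$. Hence $R_0\to r_0$ in probability, where $r_0={\rm e}^{-cr_0}$. For any $\ell$, the marks therefore converge to the stationary solution on the Poisson tree in which each vertex is marked with probability $r_0$.

*Long chains.* Consider descending paths $u_1v_1u_2v_2\cdots$ from the root in which $v_i$ is the only marked child of $u_i$. By induction along such a path, deleting the edge $u_iv_i$ makes both of its ends non-coverable. So in the tree both ends are coverable and the edge is tight, and the path is a chain.

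The root starts such a path with probability $cr_0{\rm e}^{-cr_0}>0$. The continuations form a Galton–Watson process with Poisson offspring of mean $c\cdot cr_0{\rm e}^{-cr_0}=(cr_0)^2$. This exceeds one because $c>{\rm e}$. Hence the limit of $\mathbb E|Y_L|/N$ is bounded below uniformly in $L$, contradicting Proposition 4. ∎

## V. Conclusion

On ER graphs of any fixed mean degree, ground states can be macroscopically separated under local swaps only if LRF is present. This gives a precise form to the mechanism proposed in [7, 8]. It also yields, for this problem, the finiteness of the set of families assumed in [9] and the dominance of one family predicted there. Families are defined up to $\varepsilon N$ vertices, so the results are compatible with the slow growth of the number of exact swap clusters seen in [10].

Three questions remain open here. We have not shown that spins decorrelate inside the dominant family, which the trivial overlap distribution predicted in [9] would require. Theorem 4 gives frustration for $c>{\rm e}$, but we have not shown that it produces two macroscopically different families. Finally, the proofs insert edges freely, and an extension to the prescribed degree distributions of [8] would need a substitute for Lemma 3.

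## Appendix A: Standard facts on ER graphs

Fact (G1) follows by the second moment method. Fact (G2) follows from local convergence to the Poisson Galton–Watson tree and uniform integrability of the ball sizes. For (G3), the expected number of $m$-sets spanning more than $(1+\eta)m$ edges is at most $(B(m/N)^\eta)^m$ for $m\le\rho N$, with $B=B(c,\eta)$. For small $\rho$, the sum over these $m$ is $o(1)$.

Section IV uses two operations that change the law of $G$ by $o(1)$ in total variation.

The first deletes the edges at $k$ random vertices. The new law has density proportional to the number of $k$-tuples of distinct isolated vertices. This number divided by its mean tends to one in $L^1$.

The second builds a fixed tree on random isolated vertices and joins its root to $k$ random vertices, producing $G'$. Whp all chosen vertices are distinct. Let $A_+(G)$ count the ways to perform the operation on distinct vertices, and let $A_-(G)$ count the ways to undo it. The operation always adds the same number of edges. So for every bounded function $\psi$,
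$$\frac{\mathbb E[A_+(G)\,\psi(G')]}{\mathbb EA_+}=\frac{\mathbb E[A_-(G)\,\psi(G)]}{\mathbb EA_-}.$$
By the second moment method, both counts divided by their means tend to one in $L^1$. The claim follows.
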